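# Sharp noise error bounds for row iterative methods with few column steps

Claude

*Autonomous unpublished manuscript*

**Summary**

Randomized row iterative methods are disturbed by noise orthogonal to the range of the coefficient matrix, and their extended variants remove it by a column step in every iteration. We determine how many column steps are really needed. Assume that the singular values are at most $i^{-a}$ with $a>1/2$, that the solution satisfies a Hölder source condition of order $\nu>0$, and that the noise is orthogonal to the range and has a fixed level. We consider all methods, however adaptive, that see the matrix only through $k$ row sketches and $\ell$ column steps of $\lceil\nu+1/2\rceil$ columns each. Let $\gamma=1-1/(4a\nu+2a+1)$. As long as $\gamma^\ell\ln k$ exceeds a constant, the smallest worst-case root mean square error has the exact order $k^{-2a\nu(1-\gamma^{\ell+1})}$, and an extended method with Gaussian sampling attains it. Hence $\ln\ln k/\ln(1/\gamma)+\mathcal O(1)$ column steps are necessary and sufficient to reach the order $k^{-2a\nu}$, which no row method improves even on exact data. If the column sketches are instead drawn independently of the data, a number proportional to $k$ is necessary.

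**KEYWORDS**

extended randomized row iterative method, ill-posed problem, lower bound, minimax error, semiconvergence

## 1 | INTRODUCTION

Let $A\in\mathbb R^{m\times n}$ $(m\ge n)$ come from the discretization of an ill-posed problem. We wish to recover a vector $\mathbf x_*$ from the system

$$A\mathbf x=\mathbf b,\qquad \mathbf b=A\mathbf x_*+\mathbf f, \tag{1}$$

where $\mathbf f$ is noise. Write $\mathbf b=\mathbf b_R+\mathbf b_N$ with $\mathbf b_R\in\mathcal R(A)$ and $\mathbf b_N\in\mathcal N(A^T)$. Classical regularization methods [1] depend on $\mathbf b$ only through $A^T\mathbf b$, so $\mathbf b_N$ does not affect them.

Row methods behave differently. The sketch-and-project iteration of Gower and Richtárik [2] contains the randomized Kaczmarz method [3] and is called the randomized row iterative (RRI) method in Reference 4. It projects each iterate onto the solution set of a sketched system $\tilde\Omega^TA\mathbf x=\tilde\Omega^T\mathbf b$. Sketching destroys the orthogonality of $\mathbf b_N$ to the range, and a noise error builds up [4,5]. The extended methods of Popa [6], Zouzias and Freris [7] and Du [8] therefore replace $\mathbf b$ by $\mathbf b-\mathbf z$, where $\mathbf z\approx\mathbf b_N$ is computed from the columns of $A$. Wu and Xiang [4] bound the noise error of the RRI method for discrete and Gaussian sampling. They also give a general extended (ERRI) method, which pairs every row sketch with a random column sketch $A\hat\Omega$.

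These upper bounds leave two questions open. Is the error caused by $\mathbf b_N$ a defect of the particular iteration, or must every row method suffer it? And how many column steps does its removal require? The second question matters for tall systems, where a column step produces vectors of length $m$. We answer both for the following class of methods.

**A $(k,\ell,q)$-method.** *The method is given $\mathbf b$ and returns a vector $\hat{\mathbf x}$. It learns about $A$ only from*

1. *at most $k$ row sketches $A^T\boldsymbol\omega$ with $\boldsymbol\omega\in\mathbb R^m$;*
2. *at most $\ell$ column steps, each of which returns $AV$ for some $V\in\mathbb R^{n\times q}$;*
3. *one more product $A\hat\Omega$, where $\hat\Omega\in\mathbb R^{n\times q}$ is drawn independently of $(A,\mathbf b)$.*

*The queries in 1 and 2 may come in any order. They may depend in any measurable way on $\mathbf b$, on earlier answers and on random numbers. Arithmetic and storage are unrestricted.*

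A *row method* is a $(k,0,0)$-method. When the sampling distributions and parameter matrices are fixed independently of the data, the RRI method is a row method. The ERRI method is then a $(k,0,q)$-method, with $q$ the total number of its column sketches.

**Assumption 1.** The parameters $a>1/2$, $\nu>0$ and $0\le\epsilon\le\delta\le1$ are known, and

$$\sigma_i(A)\le i^{-a},\qquad \mathbf x_*=(A^TA)^\nu\mathbf w\ \text{ with }\|\mathbf w\|\le1,\qquad \|\mathbf b_R-A\mathbf x_*\|\le\epsilon,\qquad\|\mathbf b_N\|\le\delta .$$

Define the minimax error

$$\mathcal E(k,\ell,q)=\inf\,\sup\,\big(E\|\hat{\mathbf x}-\mathbf x_*\|^2\big)^{1/2}.$$

The infimum is over all $(k,\ell,q)$-methods, and the supremum is over all systems, of any size, that satisfy Assumption 1. Put

$$\beta=a(2\nu+1),\qquad\gamma=\frac{2\beta}{2\beta+1},\qquad\mu=\frac{2\nu}{2\nu+1},\qquad r=\lceil\nu+\tfrac12\rceil,\qquad\Gamma=\max\{1,\delta k^\beta\},$$

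and

$$\Psi(k,\ell)=\epsilon^{\mu}+k^{-2a\nu}\,\Gamma^{\mu\gamma^{\ell+1}}. \tag{2}$$

Our main result is that $\mathcal E(k,\ell,r)$ lies between two constant multiples of $\Psi(k,\ell)$. This holds whenever $\gamma^\ell\ln\Gamma$ exceeds a constant, provided also that $k\ge\delta^{-2\nu}$ when $\nu>1/2$. The constants depend only on $a$ and $\nu$. The last factor in (2) is the price of $\mathbf b_N$, and each column step multiplies its logarithm by $\gamma$. For fixed $\delta>0$, a doubly logarithmic number of column steps is therefore necessary and sufficient to make this factor bounded.

Earlier lower bounds concern other models. Epperly, Goldshlager and Webber [9] prove that the Monte Carlo rate is optimal for methods that read few entries of $\mathbf b$. Pilanci and Wainwright [10] and Epperly and Webber [11] treat sketches chosen independently of the data. These arguments do not cover a method that knows $\mathbf b$ and may ask for $A^T\mathbf b$. Xie, Qi and Han [12] obtain linear convergence from rows alone by revisiting them, whereas our concern is $k<m$. Nemirovsky [13] counts products with $A$ and $A^T$ together. References 14 and 15 study, among other things, what is lost when products with $A^T$ are unavailable. Lacotte and Pilanci [16] find the optimal rate within a class of preconditioned first-order methods when the sketch size exceeds $n$. We know of no earlier result giving the optimal error for ill-posed systems with separate row and column budgets.

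Some ingredients of our proofs are borrowed. The method attaining (2) is built on the iterative Hessian sketch [10], to which we add a parameter schedule and a block form that avoids saturation. The lower bound uses a banded test matrix, in the tradition of Reference 13. It also uses the standard fact that the unqueried part of a Gaussian matrix remains Gaussian; see, for example, Reference 17. Doubly logarithmic schedules also occur in batched bandit problems [18].

Section 2 proves the lower bound. Section 3 presents the method that attains it and counts the column steps, and Section 4 concludes.

We write $\|\cdot\|$ for the 2-norm, $P_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$, and $\preccurlyeq$ for the semidefinite order. Always $k\ge1$ and $L=\ell+1$, and negative powers of $0$ are $+\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a$ and $\nu$ and may change from line to line.

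## 2 | NOISE ERROR ANALYSIS FOR ARBITRARY METHODS

We first build a well-conditioned system whose least squares solution is uncovered by only one block per column step. We then rescale its columns so that Assumption 1 holds. Two facts about Gaussian matrices are needed.

**(G1)** Let $X$ be a $p\times s$ matrix, $p\ge s$, with independent standard normal entries. Each of the bounds $\sigma_{\max}(X)\le\sqrt p+\sqrt s+\tau$ and $\sigma_{\min}(X)\ge\sqrt p-\sqrt s-\tau$ fails with probability at most $e^{-\tau^2/2}$. See Theorem II.13 of Reference 19.

**(G2)** Suppose that a bounded number of linear functionals of a standard Gaussian vector are evaluated, each chosen from the earlier values and from independent randomness. Conditionally on this history, the projection of the vector onto the common kernel of the functionals is standard Gaussian on that kernel. This follows by induction, because orthogonal components of a standard Gaussian vector are independent.

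### 2.1 | A chain of inconsistent systems

Let $\eta$ be the absolute constant of Lemma 1 below, and put $\eta_j=2^{j-L}\eta$ for $0\le j\le L$.

**Assumption 2.** The positive integers $q$, $n_0,\dots,n_L$ and $m_1,\dots,m_L$ satisfy

$$q\le\eta_0^2n_0,\qquad n_{j-1}\le\eta_j^2n_j,\qquad\max\{n_j,k\}\le\eta_j^2m_j\qquad(1\le j\le L).$$

Let $F_j\in\mathbb R^{m_j\times n_j}$ and $G_j\in\mathbb R^{m_j\times n_{j-1}}$ have $N(0,1/m_j)$ entries, and let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^{n_0}$. All these variables are independent. For $t_0>0$, define

$$B=\begin{bmatrix}I_{n_0}&&&\\G_1&F_1&&\\&\ddots&\ddots&\\&&G_L&F_L\\&&&I_{n_L}\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}2t_0\mathbf u\\0\\\vdots\\0\end{bmatrix}. \tag{3}$$

Split $\boldsymbol\theta=B^\dagger\mathbf b$ into blocks $\boldsymbol\theta_j\in\mathbb R^{n_j}$, $0\le j\le L$. The matrix $K=B^TB$ is block tridiagonal. With $F_0=I$ and $G_{L+1}=I$, its diagonal and subdiagonal blocks are

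$$K_j=F_j^TF_j+G_{j+1}^TG_{j+1},\qquad E_j=F_j^TG_j .$$

Finally, set $\kappa_j=\sqrt{n_j/m_j}$ and $t_j=\kappa_jt_{j-1}/2$.

**Lemma 1.** *There is an absolute constant $0<\eta\le1/100$ with the following property. Under Assumption 2, let any $(k,\ell,q)$-method be applied to (3), with output $\hat{\boldsymbol\theta}$. Then, with probability at least $1/2$, we have for all $j$*

$$\|K_j-2I\|\le\tfrac12,\qquad\|E_j\|\le2\kappa_j,\qquad\|\boldsymbol\theta_j\|\le2t_j,\qquad\text{and}\qquad\|\hat{\boldsymbol\theta}_L-\boldsymbol\theta_L\|\ge\tfrac12t_L . \tag{4}$$

*Proof.* In this proof $C$ is absolute and $\eta$ is taken sufficiently small. Note that $\sum_j\eta_j\le2\eta$, that $\kappa_j\le\eta_j$, and that $n_{j-1}\ge\eta^{-2j}q\ge(j+1)q$.

(i) *The solution.* Apply (G1) with $\tau=\sqrt{n_{j-1}}$ to $\sqrt{m_j}F_j$ and $\sqrt{m_j}G_j$. Apply it also, given $G_j$, to the restriction of $\sqrt{m_j}F_j^T$ to $\mathcal R(G_j)$. Outside an event of probability $5e^{-n_{j-1}/2}$, the singular values of $F_j$ and $G_j$ lie in $[1-2\eta_j,1+2\eta_j]$, and

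$$\|E_j\|\le(1+2\eta_j)^2\kappa_j .$$

Suppose that this holds for all $j$. Since $\eta_{j+1}=2\eta_j$, we get $\|K_j-2I\|\le C\eta_j$ and $\|K-2I\|\le C\eta\le1$. The Schur complements

$$S_L=K_L,\qquad S_j=K_j-E_{j+1}^TS_{j+1}^{-1}E_{j+1}$$

therefore satisfy $S_j\succcurlyeq I$, and hence $\|S_j^{-1}-\frac12I\|\le C\eta_j$. Block elimination in the normal equations gives

$$\boldsymbol\theta_0=2t_0S_0^{-1}\mathbf u,\qquad\boldsymbol\theta_j=-S_j^{-1}E_j\boldsymbol\theta_{j-1}.$$

Thus $\|\boldsymbol\theta_j\|\le t_j\prod_{i\le j}(1+C\eta_i)\le2t_j$, and

$$\|\boldsymbol\theta_0-t_0\mathbf u\|\le C\eta_0t_0,\qquad\|\boldsymbol\theta_j+\tfrac12E_j\boldsymbol\theta_{j-1}\|\le C\eta_jt_j . \tag{5}$$

(ii) *One column step.* We may assume that $B\hat\Omega$ is supplied at the start and that exactly $\ell$ column steps are made. Regard the output as the query of an $L$th column step. Let $\mathcal V_j\subset\mathbb R^{n_j}$ be spanned by the $j$th blocks of the columns of $\hat\Omega$ and of the queries of the first $j$ column steps. Then $\dim\mathcal V_j\le(j+1)q$. We claim that, for $1\le j\le L$ and outside an event of probability $2e^{-n_{j-1}/2}$,

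$$\operatorname{dist}(E_j\mathbf y,\mathcal V_j)\ge(1-3\eta_j)^2\kappa_j\operatorname{dist}(\mathbf y,\mathcal V_{j-1})\qquad\text{for all }\mathbf y\in\mathbb R^{n_{j-1}}. \tag{6}$$

To prove this, we enlarge the history. For a row sketch $\boldsymbol\omega$ we record every $F_i^T\boldsymbol\omega_i$ and $G_i^T\boldsymbol\omega_i$. For a queried column $\mathbf v$ we record every $F_i\mathbf v_i$ and $G_i\mathbf v_{i-1}$. These records determine the true answers.

Condition on the history at the moment when the $j$th column step has been chosen but not yet answered. This fixes $\mathcal V_{j-1}$ and $\mathcal V_j$. It also fixes the span $\mathcal W\subset\mathbb R^{m_j}$ of the blocks $\boldsymbol\omega_j$ used so far, and $\dim\mathcal W\le k$. The matrices $G_jP_{\mathcal V_{j-1}}$ and $F_j^TP_{\mathcal W}$ are known. By (G2),

$$P_{\mathcal W^\perp}G_jP_{\mathcal V_{j-1}^\perp}\qquad\text{and}\qquad P_{\mathcal W^\perp}F_jP_{\mathcal V_j^\perp}$$

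are independent Gaussian matrices between the indicated subspaces, with entries of variance $1/m_j$.

The subspace $\mathcal Z=(\mathcal W+G_j\mathcal V_{j-1})^\perp$ is known, and $\dim\mathcal Z\ge(1-2\eta_j^2)m_j$. By (G1), outside probability $e^{-n_{j-1}/2}$, every $\mathbf y$ satisfies

$$\|P_{\mathcal W^\perp}G_j\mathbf y\|\ge\|P_{\mathcal Z}G_jP_{\mathcal V_{j-1}^\perp}\mathbf y\|\ge(1-3\eta_j)\operatorname{dist}(\mathbf y,\mathcal V_{j-1}).$$

Now condition also on $G_j$, and let $\mathcal Y$ be the orthogonal complement of $\mathcal V_j+\mathcal R(F_j^TP_{\mathcal W}G_j)$. Then $\dim\mathcal Y\ge n_j-2n_{j-1}\ge(1-2\eta_j^2)n_j$, and

$$\operatorname{dist}(E_j\mathbf y,\mathcal V_j)\ge\|P_{\mathcal Y}E_j\mathbf y\|=\|P_{\mathcal Y}F_j^T\,P_{\mathcal W^\perp}G_j\mathbf y\| .$$

The restriction of $P_{\mathcal Y}F_j^T$ to $\mathcal R(P_{\mathcal W^\perp}G_j)$ is still Gaussian, and its domain has dimension at most $n_{j-1}$. By (G1), its smallest singular value is at least $(1-3\eta_j)\kappa_j$, outside probability $e^{-n_{j-1}/2}$. This proves (6).

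(iii) *Induction.* Since $\mathcal V_0$ is independent of $\mathbf u$, we have $E\|P_{\mathcal V_0}\mathbf u\|^2\le q/n_0\le\eta^2$. Hence $\operatorname{dist}(\mathbf u,\mathcal V_0)\ge\sqrt3/2$ outside probability $4\eta^2$.

Put $d_j=\operatorname{dist}(\boldsymbol\theta_j,\mathcal V_j)/t_j\le2$. Because (6) holds for all $\mathbf y$ at once, it applies to $\mathbf y=\boldsymbol\theta_{j-1}$, although this vector depends on the whole matrix. With (5), it gives

$$d_0\ge\sqrt3/2-C\eta_0,\qquad d_j\ge d_{j-1}-C\eta_j .$$

Thus $d_L\ge1/2$. As $\hat{\boldsymbol\theta}_L\in\mathcal V_L$, the last bound in (4) follows. The excluded events have total probability at most $4\eta^2+7\sum_{j\ge1}\exp(-\eta^{-2j}/2)\le1/2$. ∎

### 2.2 | The lower bound

**Theorem 1.** *Under Assumption 1, there are constants $c,C_0>0$, depending only on $a$ and $\nu$, such that the following hold.*

*(1) If $\gamma^\ell\ln\Gamma\ge C_0$ and $q\le r\delta^{-1/\beta}$, then $\mathcal E(k,\ell,q)\ge c\,\Psi(k,\ell)$.*

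*(2) Row methods satisfy $\mathcal E(k,0,0)\ge c\,k^{-2a\nu}$ for every $k$, even when $\delta=0$.*

*Proof.* (1) Consider first the scalar system with $A=s=\epsilon^{1/(2\nu+1)}$ and $\mathbf b=0$. Both solutions $\mathbf x_*=\pm s^{2\nu}$ are admissible, so $\mathcal E\ge\epsilon^\mu$. It remains to obtain the second term of (2), and we may assume $q\ge1$.

(i) *The dimensions.* Put $N_j=k\Gamma^{-\gamma^j/\beta}$. These numbers increase with $j$, and

$$N_0=\delta^{-1/\beta}\ge1,\qquad N_j^{2\beta+1}=kN_{j-1}^{2\beta},\qquad N_L^{-2a\nu}=k^{-2a\nu}\Gamma^{\mu\gamma^{\ell+1}}. \tag{7}$$

With $R=16r\,8^{2\beta}\eta^{-2}$, choose

$$n_j=\lceil R\,4^{L-j}N_j\rceil,\qquad m_j=\Big\lceil\frac{n_j}{16}\Big(\frac{n_j}{n_{j-1}}\Big)^{2\beta}\Big\rceil .$$

Then $\eta_0^2n_0\ge rN_0\ge q$, and (7) gives $m_j\ge R\,4^{L-j}8^{-2\beta}k/16\ge k/\eta_j^2$. If $C_0$ is large enough, then for all $1\le j\le L$,

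$$\frac{n_j}{n_{j-1}}\ge\frac{N_j}{8N_{j-1}}\ge\frac18\exp\Big(\frac{(1-\gamma)C_0}{\beta}\,\gamma^{-(L-j)}\Big)\ge\frac{16\cdot4^{L-j}}{\eta^2}=\frac{16}{\eta_j^2}.$$

Since $2\beta>1$, this also gives $m_j\ge n_j/\eta_j^2$. Hence Assumption 2 holds.

By the choice of $m_j$,

$$4(1-1/m_j)(n_{j-1}/n_j)^\beta\le\kappa_j\le4(n_{j-1}/n_j)^\beta . \tag{8}$$

Take $t_0=c_12^{-L}n_0^{-\beta}$ with $c_1=4^{-r-1}2^{-\beta}$. As $\sum_j1/m_j\le1/2$, formula (8) yields

$$t_j\le c_12^{j-L}n_j^{-\beta},\qquad t_L\ge\tfrac12c_1n_L^{-\beta}. \tag{9}$$

(ii) *The system.* Let $D$ be the diagonal matrix that equals $(2n_j)^{-a}I$ on the $j$th block. Keep $\mathbf b$ from (3) and set

$$A=\tfrac12BD,\qquad\mathbf x_*=2D^{-1}\boldsymbol\theta .$$

Since $D$ is fixed, a method for $A$ with output $\hat{\mathbf x}$ is a method for $B$ with output $\hat{\boldsymbol\theta}=\frac12D\hat{\mathbf x}$. We show that Assumption 1 holds on the event (4). The noise conditions are immediate, because $\mathbf b_R=A\mathbf x_*$ and $\|\mathbf b_N\|\le2t_0\le n_0^{-\beta}\le\delta$.

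For $0\le s\le2\nu$, the matrix $D^{-s}KD^s$ has the diagonal blocks $K_j$. By (4) and (8), its off-diagonal blocks have norm at most

$$2\kappa_j(n_j/n_{j-1})^{2a\nu}\le8(n_{j-1}/n_j)^a\le8\eta .$$

Therefore $\|D^{-s}KD^s-2I\|\le\frac12+16\eta\le1$, and so

$$\|D^{-s}K^{-1}D^s\|\le1\qquad(0\le s\le2\nu). \tag{10}$$

The case $s=0$ shows that $H=A^TA=\frac14DKD$ satisfies $\frac14D^2\preccurlyeq H\preccurlyeq D^2$. Since $n_0+\dots+n_j\le2n_j$, it follows that $\sigma_i(A)\le i^{-a}$.

For the source condition, write $\nu=r-1+\nu'$ with $|\nu'|\le1/2$. The Löwner–Heinz inequality states that $X\mapsto X^p$ preserves the semidefinite order for $0\le p\le1$. Together with (10), it gives

$$\|H^{-\nu'}\mathbf y\|\le2\|D^{-2\nu'}\mathbf y\|,\qquad\|D^{1-s}H^{-1}\mathbf y\|\le4\|D^{-1-s}\mathbf y\|\quad(0\le s\le2\nu).$$

Use the first bound once, and the second for the $r-1$ values $s=2\nu'+1,2\nu'+3,\dots,2\nu-1$. By (4) and (9),

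$$\|H^{-\nu}\mathbf x_*\|\le4^r\|D^{-2\nu-1}\boldsymbol\theta\|\le4^r\sum_{j=0}^L(2n_j)^\beta\,2t_j\le4^{r+1}2^\beta c_1=1 .$$

(iii) *The error.* With probability at least $1/2$, the random system is thus admissible and

$$\|\hat{\mathbf x}-\mathbf x_*\|\ge2(2n_L)^a\|\hat{\boldsymbol\theta}_L-\boldsymbol\theta_L\|\ge(2n_L)^at_L\ge cN_L^{-2a\nu}.$$

Hence some admissible system has root mean square error at least $cN_L^{-2a\nu}$. By (7), this proves (1).

(2) Let $m=n=2k+1$, and let $\mathbf g$ be uniform on the unit sphere of $\mathbf e_1^\perp$. Put

$$s=\tfrac12n^{-a},\qquad h=(s/2)^{2\nu}/\sqrt2,\qquad A=s(I+\mathbf g\mathbf e_1^T),\qquad\mathbf x_*=h(\mathbf e_1-\mathbf g).$$

Then $\mathbf b=A\mathbf x_*=sh\,\mathbf e_1$ does not depend on $\mathbf g$. Assumption 1 holds because $\|A\|\le2s$ and $\|A^{-1}\|\le2/s$. Each row sketch reveals one linear functional of $\mathbf g$, and we may take the $k$ functionals to be orthonormal. By rotation invariance, the remaining component of $\mathbf g$ is conditionally symmetric, and its expected squared norm is $1/2$. The mean square error is therefore at least $h^2/2$. ∎

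*Remark 1.* For $\ell=0$ and $\Gamma>1$, the second term of (2) equals $(\delta/\sqrt k)^{4a\nu/(4a\nu+2a+1)}$. This is the classical minimax rate under white noise of level $\delta/\sqrt k$; see Reference 20. In the worst case, then, $\mathbf b_N$ costs every row method as much as white noise of that level inside the range of $A$. The test matrices in part (1) have only $\mathcal O(4^\ell k)$ rows and $\mathcal O(k)$ columns.

*Remark 2.* Lemma 1 also applies to well-conditioned problems. Fix $\ell$, let $q=1$, and let $n\le k$ be large in terms of $\ell$. Choose $n_L=\lfloor n/2\rfloor$, $n_{j-1}=\lfloor\eta_j^2n_j\rfloor$ and $m_j=\lceil k/\eta_j^2\rceil$. On the event (4), the matrix $B$ has at most $n$ columns and singular values in $[1,\sqrt3]$. The error is at least $c_\ell(n/k)^{(\ell+1)/2}\|\mathbf b_N\|$, where $c_\ell>0$ depends only on $\ell$. In particular, adaptive row sketches alone cannot beat the Monte Carlo rate.

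## 3 | AN ADAPTIVE EXTENDED METHOD AND ITS CONVERGENCE

We now attain the lower bound. The method keeps the two stages of the ERRI method, but its column sketch is the current iterate rather than a random matrix. We call it the adaptive ERRI (AERRI) method.

### 3.1 | The AERRI iteration

Let $M$ be positive semidefinite, $\alpha>0$ and $Y=[\mathbf y_0,\dots,\mathbf y_{r-1}]\in\mathbb R^{n\times r}$. Define

$$\mathcal L(M,\alpha)Y=[\,M\mathbf y_0+\alpha^r\mathbf y_{r-1},\ \ M\mathbf y_1-\mathbf y_0,\ \dots,\ M\mathbf y_{r-1}-\mathbf y_{r-2}\,].$$

For $\nu\le1/2$ we have $r=1$, and this is the Tikhonov operator $M+\alpha I$. The additional columns serve smoother solutions.

Let $\tilde k=c_2k$, where $c_2=c_2(a,\nu)\in(0,1]$ is fixed in the proof of Theorem 2. If $\tilde k<1$, the method returns $\mathbf 0$. Otherwise set

$$J_0=\min\{\tilde k,\delta^{-1/\beta}\},\qquad J_j=\min\{\epsilon^{-1/\beta},\ \tilde k(J_0/\tilde k)^{\gamma^j}\},\qquad\alpha_j=J_j^{-2a}. \tag{11}$$

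Below, $\mathbf e_1$ is the first unit vector of $\mathbb R^r$.

**The AERRI method.** *Draw $\Omega\in\mathbb R^{m\times p}$, $p=\lceil k/2\rceil$, with independent $N(0,1/p)$ entries. Put $\hat H=A^T\Omega\Omega^TA$ and $Z^{(0)}=0$. For $j=1,\dots,L$, obtain $Y^{(j)}$ from the row step*

$$\mathcal L(\hat H,\alpha_j)Y^{(j)}=A^T\Omega\Omega^T(\mathbf b\mathbf e_1^T-Z^{(j-1)})+A^TZ^{(j-1)}. \tag{12}$$

*If $j<L$, follow it by the column step*

$$Z^{(j)}=\mathbf b\mathbf e_1^T-AY^{(j)}. \tag{13}$$

*Return the projection $\hat{\mathbf x}$ of the first column of $Y^{(L)}$ onto the unit ball.*

The method uses $p+r\ell$ row sketches and $\ell$ column steps of $r$ columns. It is therefore a $(k,\ell,r)$-method when $k\ge2r\ell$, and a row method when $\ell=0$.

### 3.2 | Convergence analysis for AERRI

With $H=A^TA$, we measure errors in the norm

$$\|Y\|_\alpha^2=\sum_{i=0}^{r-1}\alpha^{2i}\|(H+\alpha I)^{1/2}\mathbf y_i\|^2,$$

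which increases with $\alpha$. The first lemma shows that the row step is well defined and stable.

**Lemma 2.** *The operator $\mathcal L(\hat H,\alpha)$ is invertible. If $H+\alpha I\preccurlyeq2(\hat H+\alpha I)$ and $\mathcal L(\hat H,\alpha)Y=[\mathbf g_0,\dots,\mathbf g_{r-1}]$, then*

$$\|Y\|_\alpha\le2r\Big(\sum_{i=0}^{r-1}\alpha^{2i}\|(H+\alpha I)^{-1/2}\mathbf g_i\|^2\Big)^{1/2}.$$

*Proof.* Pass to the variables $\alpha^i\mathbf y_i$ and $\alpha^i\mathbf g_i$. Along an eigenvector of $\hat H$ with eigenvalue $\lambda$, the system has the $r\times r$ matrix $\lambda I-\alpha P$. Here $P$ is a signed cyclic shift with $P^r=-I$. It is orthogonal, and its eigenvalues $e^{\mathrm i\varphi}$ satisfy $\pi/r\le|\varphi|\le\pi$. Hence the singular values of $\lambda I-\alpha P$ obey

$$|\lambda-\alpha e^{\mathrm i\varphi}|\ge(\lambda+\alpha)|\sin(\varphi/2)|\ge(\lambda+\alpha)/r .$$

This proves invertibility, and it proves the bound with constant $r$ and with $\hat H$ in place of $H$ on both sides. Returning to $H$ costs a factor $\sqrt2$ on each side. ∎

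We compare the iterates with the matrix $Y_\alpha$ whose columns are

$$\mathbf y_{\alpha,i}=H^{r-i}(H^r+\alpha^rI)^{-1}\mathbf x_*,\qquad0\le i\le r-1 .$$

Direct substitution shows that $\mathcal L(H,\alpha)Y_\alpha=H\mathbf x_*\mathbf e_1^T$.

**Lemma 3.** *Under Assumption 1, for $0<\alpha\le\alpha'\le1$,*

$$\|(H+\alpha I)^{1/2}(\mathbf x_*-\mathbf y_{\alpha,0})\|\le\sqrt2\,\alpha^{\nu+1/2}, \tag{14}$$

$$\|Y_\alpha-Y_{\alpha'}\|_\alpha\le\sqrt{2r}\,(\alpha')^{\nu+1/2}, \tag{15}$$

$$\alpha^i\|(H+\alpha I)^{1/2}\mathbf y_{\alpha,i}\|\le\sqrt2\,\alpha\qquad(1\le i\le r-1). \tag{16}$$

*Proof.* Let $\phi_\alpha=\lambda^r/(\lambda^r+\alpha^r)$. By the source condition, it suffices to bound, for $0<\lambda\le1$, the product of $(\lambda+\alpha)^{1/2}\lambda^\nu$ with each of the factors

$$1-\phi_\alpha,\qquad(\alpha/\lambda)^i(\phi_\alpha-\phi_{\alpha'}),\qquad(\alpha/\lambda)^i\phi_\alpha .$$

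If $\lambda\le\alpha$, all three factors lie in $[0,1]$, so each product is at most $\sqrt2\alpha^{\nu+1/2}$. This also suffices for (16), which is nonempty only when $\nu>1/2$.

If $\lambda>\alpha$, then $(\lambda+\alpha)^{1/2}\lambda^\nu\le\sqrt2\lambda^{\nu+1/2}$. Since $r\ge\nu+1/2$, the first factor is at most $(\alpha/\lambda)^{\nu+1/2}$. The second is at most $1-\phi_{\alpha'}\le(\alpha'/\lambda)^{\nu+1/2}$. The third product is at most $\sqrt2\alpha^i\lambda^{\nu+1/2-i}\le\sqrt2\alpha$, because $1\le i<\nu+1/2$. ∎

**Theorem 2.** *Let Assumption 1 hold and $k\ge2r\ell$. If $\nu>1/2$, assume also that $k\ge\delta^{-2\nu}$. Then the AERRI method satisfies*

$$\big(E\|\hat{\mathbf x}-\mathbf x_*\|^2\big)^{1/2}\le C_*\Psi(k,\ell),$$

*where $C_*$ depends only on $a$ and $\nu$.*

*Proof.* As $\|\mathbf x_*\|\le1$, the case $\tilde k<1$ is trivial. Otherwise put $\tau_j=J_j^{-\beta}=\alpha_j^{\nu+1/2}$. From (11),

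$$1\le J_0\le\dots\le J_L\le\tilde k,\qquad J_j^{2\beta+1}\le\tilde kJ_{j-1}^{2\beta},\qquad\epsilon\le\tau_j,\qquad\|\mathbf f\|\le2\delta\le2\tau_0 . \tag{17}$$

(i) *The sketch.* Let $Q_j=[\,A(H+\alpha_jI)^{-1/2},\ \mathbf f/\|\mathbf f\|\,]$, with a zero last column if $\mathbf f=\mathbf 0$, and define

$$\xi_j=\|Q_j^T(\Omega\Omega^T-I)Q_j\| .$$

We have $\|Q_j\|^2\le2$. Since $a>1/2$, also

$$\|Q_j\|_F^2\le1+\sum_i\min\{1,(J_j/i)^{2a}\}\le CJ_j .$$

We use the following bound of Koltchinskii and Lounici [21]. Let $\hat\Sigma$ be the sample covariance of $p$ independent $N(0,\Sigma)$ vectors, let $t\ge1$, and put $d=t+\operatorname{tr}\Sigma/\|\Sigma\|$. Then, with an absolute constant $C$ and probability at least $1-e^{-t}$,

$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\big(\sqrt{d/p}+d/p\big).$$

Taking $\Sigma=Q_j^TQ_j$ and $t=J_j\le k$, we get

$$\xi_j\le C_1\sqrt{J_j/k} \tag{18}$$

outside probability $e^{-J_j}$, where $C_1\ge1$ depends only on $a$. Fix $c_2=(4rC_1)^{-2}$, and suppose that (18) holds for $1\le j\le L$. By (17),

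$$\xi_j\le\frac1{4r}\sqrt{J_j/\tilde k}\le\frac{\tau_j}{4r\,\tau_{j-1}}\le\frac14 . \tag{19}$$

In particular $\hat H+\alpha_jI\succcurlyeq\frac34(H+\alpha_jI)$, so Lemma 2 applies.

(ii) *The error recursion.* Let $\Delta_j=Y^{(j)}-Y_{\alpha_j}$ and $h_j=\|\Delta_j\|_{\alpha_j}/\tau_j$. Subtracting $\mathcal L(\hat H,\alpha_j)Y_{\alpha_j}$ from (12) gives

$$\mathcal L(\hat H,\alpha_j)\Delta_j=A^T\mathbf f\mathbf e_1^T+A^T(\Omega\Omega^T-I)T_j,\qquad T_j=\mathbf b\mathbf e_1^T-Z^{(j-1)}-AY_{\alpha_j}.$$

Since $A^T\mathbf b_N=0$, the first term satisfies $\|(H+\alpha_jI)^{-1/2}A^T\mathbf f\|\le\epsilon$.

For $j\ge2$, formula (13) gives $T_j=A(\Delta_{j-1}+Y_{\alpha_{j-1}}-Y_{\alpha_j})$. By Lemma 2, (15) and $\alpha_j\le\alpha_{j-1}$,

$$\|\Delta_j\|_{\alpha_j}\le2r\Big(\epsilon+\xi_j\big(\|\Delta_{j-1}\|_{\alpha_{j-1}}+\sqrt{2r}\,\tau_{j-1}\big)\Big).$$

With (17) and (19), this becomes

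$$h_j\le2r+\tfrac12\big(h_{j-1}+\sqrt{2r}\big). \tag{20}$$

For $j=1$ we have $T_1=\mathbf f\mathbf e_1^T+A(\mathbf x_*\mathbf e_1^T-Y_{\alpha_1})$. Lemma 2, (14) and (16) yield

$$\|\Delta_1\|_{\alpha_1}\le2r\Big(\epsilon+\xi_1\big(2\tau_0+\sqrt2\,\tau_1+\sqrt{2(r-1)}\,\alpha_1\big)\Big).$$

By (17) and (19), all terms except the last are at most $C\tau_1$. The last term occurs only when $\nu>1/2$, and then $J_1^{2\beta+1}\le k\delta^{-2}\le k^{1+1/\nu}$. Because $a>1/2$, we have

$$0<(1+1/\nu)(2\beta+1-4a)\le2\beta+1 .$$

Hence $J_1^{2\beta+1-4a}\le k$, and (18) gives $\xi_1\alpha_1\le C_1\tau_1$. Thus $h_1\le C$, and (20) shows that $h_L\le C$ uniformly in $L$.

(iii) *Conclusion.* The projection onto the unit ball does not increase the error. By (14) and (11),

$$\|\hat{\mathbf x}-\mathbf x_*\|\le\alpha_L^{-1/2}(h_L+\sqrt2)\tau_L\le CJ_L^{-2a\nu}\le C\Psi(k,\ell).$$

Each of $J_1,\dots,J_L$ either equals $\epsilon^{-1/\beta}$ or is at least $\tilde k^{1-\gamma}$, and equal values give the same event in (18). So (18) fails for some $j$ with probability at most

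$$\exp(-\epsilon^{-1/\beta})+(k+1)\exp(-\tilde k^{1-\gamma})\le C\Psi(k,\ell)^2 .$$

On that event the error is at most $2$, which completes the proof. ∎

*Remark 3.* The proof uses the noise only through $\|\mathbf f\|\le2\delta$ and $\|(H+\alpha_jI)^{-1/2}A^T\mathbf f\|\le\epsilon$. The upper bound therefore also covers large noise along singular vectors with very small singular values, as long as these two inequalities hold.

### 3.3 | Computational complexity

We combine the two bounds and count the column steps.

**Theorem 3.** *Let Assumption 1 hold, and let $C_0=C_0(a,\nu)$ be sufficiently large.*

*(1) Suppose that $\gamma^\ell\ln\Gamma\ge C_0$ and, if $\nu>1/2$, that $k\ge\delta^{-2\nu}$. Then*

$$c\,\Psi(k,\ell)\le\mathcal E(k,\ell,q)\le C_*\Psi(k,\ell)\qquad\text{for }r\le q\le r\delta^{-1/\beta}.$$

*For $\ell=0$, the same bounds hold for $\mathcal E(k,0,0)$.*

*Now fix $\epsilon=0$, $\delta\in(0,1]$ and $\rho\ge eC_*$, and let $k\to\infty$. In (2) and (3) the constants may also depend on $\delta$ and $\rho$.*

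*(2) The least $\ell$ for which $\mathcal E(k,\ell,r)\le\rho k^{-2a\nu}$ equals*

$$\frac{\ln\ln k}{\ln(1/\gamma)}+\mathcal O(1).$$

*(3) If $\mathcal E(k,0,q)\le\rho k^{-2a\nu}$, then $q\ge c'k$ for a constant $c'>0$.*

*Proof.* (1) Since $\Gamma\le k^\beta$, the hypothesis gives $k\ge\exp(C_0\gamma^{-\ell}/\beta)\ge2r\ell$ for large $C_0$. Now apply Theorems 1 and 2.

(2) For large $k$ we have $k\ge\delta^{-2\nu}$ and $\ln\ln\Gamma=\ln\ln k+\mathcal O(1)$. If $\ell=\lceil\ln\ln\Gamma/\ln(1/\gamma)\rceil$, then $k\ge2r\ell$ and $\Psi(k,\ell)\le ek^{-2a\nu}$. This $\ell$ suffices by Theorem 2. Conversely, choose $C_2\ge C_0$ with $c\,e^{\mu\gamma C_2}>\rho$, where $c$ is the constant of Theorem 1. That theorem excludes every $\ell$ with $\gamma^\ell\ln\Gamma\ge C_2$.

(3) For large $k$, the level $\delta'=e^{C_2}k^{-\beta}$ is at most $\delta$, so every system admissible for $\delta'$ is admissible for $\delta$. Apply Theorem 1 with $\delta'$ and $\ell=0$. It gives $\mathcal E(k,0,q)>\rho k^{-2a\nu}$ whenever $q\le re^{-C_2/\beta}k$. ∎

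Part (3) shows that the ERRI method, with data-independent column sketches, cannot reach this accuracy with only $o(k)$ of them. Part (2) shows that choosing the sketches from the iterates reduces their number to $\Theta(\ln\ln k)$.

As an illustration, take $a=1$ and $\nu=1/2$, so that $r=1$ and $\gamma=4/5$. For fixed $\delta>0$ and $\epsilon=0$, Theorem 3 gives the following optimal orders, with exponents rounded to two decimals.

| Column steps $\ell$ | 0 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| Optimal error | $k^{-0.20}$ | $k^{-0.36}$ | $k^{-0.49}$ | $k^{-0.74}$ | $k^{-0.91}$ |

On exact data, the optimal order for row methods in this example is $k^{-1}$, by Theorems 1 and 2.

For dense $A$ and fixed $r$, the AERRI method forms $\Omega^TA$ and $\Omega^T\mathbf b$ once, in $\mathcal O(mnk)$ flops. One singular value decomposition of $\Omega^TA$ costs $\mathcal O(nk^2)$ flops. After that, each solve in (12) costs $\mathcal O(nk)$ flops, and each column step together with $A^TZ^{(j)}$ costs $\mathcal O(mn)$. For $j\ge2$, the first term on the right of (12) equals $\hat HY^{(j-1)}$, so $\Omega$ need not be kept.

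## 4 | CONCLUSIONS

For singular values bounded by $i^{-a}$ with $a>1/2$ and for Hölder source conditions, we have determined the optimal error of row methods and their extended variants in the range $\gamma^\ell\ln\Gamma\ge C_0$. For $\nu>1/2$, the upper bound requires blocks of $\lceil\nu+1/2\rceil$ columns and $k\ge\delta^{-2\nu}$. The error caused by $\mathbf b_N$ cannot be avoided by any adaptive choice of row sketches. At a fixed noise level, reaching the order $k^{-2a\nu}$ takes $\ln\ln k/\ln(1/\gamma)+\mathcal O(1)$ adaptive column steps, but at least a constant multiple of $k$ data-independent column sketches.

The lower bounds are worst-case statements, and they allow no side information about $A$ such as its row norms. We have not determined the optimal error when $a\le1/2$, when $\nu>1/2$ and only single columns may be used, or when further column steps are made after the effect of $\mathbf b_N$ has been removed.

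## REFERENCES

1. Engl HW, Hanke M, Neubauer A. Regularization of inverse problems. Dordrecht, Netherlands: Kluwer, 1996.
2. Gower RM, Richtárik P. Randomized iterative methods for linear systems. SIAM J Matrix Anal Appl. 2015;36:1660–1690.
3. Strohmer T, Vershynin R. A randomized Kaczmarz algorithm with exponential convergence. J Fourier Anal Appl. 2009;15:262–278.
4. Wu N, Xiang H. Semiconvergence analysis of the randomized row iterative method and its extended variants. Numer Linear Algebra Appl. 2020;e2334.
5. Needell D. Randomized Kaczmarz solver for noisy linear systems. BIT Numer Math. 2010;50:395–403.
6. Popa C. Least-squares solution of overdetermined inconsistent linear systems using Kaczmarz's relaxation. Int J Comput Math. 1995;55:79–89.
7. Zouzias A, Freris NM. Randomized extended Kaczmarz for solving least squares. SIAM J Matrix Anal Appl. 2013;34:773–793.
8. Du K. Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms. Numer Linear Algebra Appl. 2019;26:e2233.
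9. Epperly EN, Goldshlager G, Webber RJ. Randomized Kaczmarz with tail averaging; 2024. Preprint, arXiv:2411.19877.
10. Pilanci M, Wainwright MJ. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. J Mach Learn Res. 2016;17(53):1–38.
11. Epperly EN, Webber RJ. Sharp analysis of sketched least squares and randomized low-rank approximation; 2026. Preprint, arXiv:2605.19096.
12. Xie J, Qi HD, Han D. Efficient variance reduction for randomized Kaczmarz methods via residual-tracking control variates; 2026. Preprint, arXiv:2610.39537.
13. Nemirovsky AS. Information-based complexity of linear operator equations. J Complexity. 1992;8:153–175.
14. Dereziński M, Epperly EN, Meyer RA. The matrix-vector complexity of $Ax=b$; 2026. Preprint, arXiv:2602.04842.
15. Halikias D, Hochstenbach ME, Townsend A. Transpose-free linear algebra; 2026. Preprint, arXiv:2606.01335.
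16. Lacotte J, Pilanci M. Optimal randomized first-order methods for least-squares problems. Proceedings of the 37th International Conference on Machine Learning; 2020.
17. Braverman M, Hazan E, Simchowitz M, Woodworth B. The gradient complexity of linear regression. Proceedings of the 33rd Conference on Learning Theory; 2020.
18. Perchet V, Rigollet P, Chassang S, Snowberg E. Batched bandit problems. Ann Statist. 2016;44:660–681.
19. Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. Handbook of the geometry of Banach spaces, Vol. I. Amsterdam, Netherlands: North-Holland, 2001; p. 317–366.
20. Cavalier L. Nonparametric statistical inverse problems. Inverse Probl. 2008;24:034004.
21. Koltchinskii V, Lounici K. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli. 2017;23:110–133.
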